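# Regret Minimization for Reinforcement Learning without the Order of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning in a weakly communicating Markov decision process (MDP) when the order of the samples is withheld. The agent commits to a policy for a block of $m$ steps. It is then told only how often each state-action pair occurred in the block. Suppose there are $S$ states and $A$ actions, and an upper bound $H$ on the span of the optimal bias function is known. We prove that for every $m\ge S$ and all large enough $T$, the minimax regret is $\tilde\Theta(S\sqrt{AHT})$. With ordered samples it is $\tilde\Theta(\sqrt{SAHT})$. Hence, up to logarithmic factors, the order of the samples is worth a factor of $\sqrt S$, and it has no effect on the dependence on $A$, $H$ or $T$. For a bounded number of actions we also remove the burn-in: the minimax regret is $\tilde\Theta(\min\{T,\,S\sqrt{HT}+mS\})$ once $T$ exceeds a constant multiple of $H$.

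## 1 Introduction

We consider an agent that controls an unknown finite MDP for $T$ steps and competes with the optimal average reward. Zhang and Ji (2019) showed that the minimax regret of this problem is $\tilde\Theta(\sqrt{SAHT})$. Their algorithm EBF estimates differences of the optimal bias function from the excursions between pairs of states. They credit its gain of $\sqrt S$ over earlier methods to this use of the order of the samples.

Their remark raises a question about the learning problem itself: *how much is the order of the samples worth?*

Long excursions are not essential, since the optimal rate can be reached from the counts of transitions $(s,a,s')$ (Zamir et al., 2026). But transition counts still record which state followed which. We remove this information as well. The trajectory is cut into blocks, and each block reaches the agent as an unordered collection of state-action pairs. This is the feedback of a system that keeps counters and reports them periodically.

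It is not obvious that learning remains possible at a polynomial cost. The agent cannot compute an empirical transition model or a one-step temporal difference. It cannot reset the process, and its policies need not mix.

### 1.1 Related Work

With ordered samples, Jaksch et al. (2010) proved a regret bound of $\tilde O(DS\sqrt{AT})$ and a lower bound of $\Omega(\sqrt{DSAT})$ for MDPs of diameter $D$. Bartlett and Tewari (2009) obtained $\tilde O(HS\sqrt{AT})$, and Fruit et al. (2019) obtained $\tilde O(S\sqrt{DAT})$. After Zhang and Ji (2019), Boone and Zhang (2024) reached the optimal rate with a tractable algorithm. Zamir et al. (2026) reduced the additive term to $\tilde O(HS^2A)$. All these algorithms read individual transitions.

Another line of work weakens the feedback in finite-horizon MDPs. Efroni et al. (2021), Cohen et al. (2021) and Lancewicki and Mansour (2025) aggregate the rewards of an episode but still reveal its transitions. Zhuo et al. (2026) reveal only the total reward, and prove that the regret must then be exponential in the horizon. Our feedback lies between these two models. Estimation of uncontrolled Markov chains from aggregate data has also been studied (Bernstein and Sheldon, 2016). We know of no earlier regret analysis for unordered visit counts.

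### 1.2 Main Contribution

We give an algorithm whose regret has leading term $\tilde O(S\sqrt{AHT})$ for every block length $m$. We prove a matching lower bound for $m\ge S$. A simpler algorithm has regret $\tilde O(SA\sqrt{HT}+mSA)$ for all $T$, and we show that both terms are necessary when $A$ is bounded and $m\ge S$.

**Our Approach:** Zhang and Ji observe that adding the optimality gaps to the rewards makes an MDP *flat*, meaning that all its actions become optimal. The total flattened reward of a block does not depend on the order of its steps. So the loss of a block is linear in its visit counts, up to noise, and the coefficients are the gaps. We treat this as a linear bandit whose $A^S$ arms are the deterministic policies. The feature of an arm is its expected count vector, which is unknown. We predict the features with a Bayesian mixture, and show that the prediction errors do not affect the order of the leading term.

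## 2 Preliminaries

Let $M=\langle\mathcal S,\mathcal A,r,P,s_1\rangle$ be an MDP with $S\ge2$ states and $A\ge2$ actions, and put $d=SA$. As in Zhang and Ji (2019), the rewards $r\in[0,1]^d$ are known and the transition model $P$ is unknown. A *policy* maps each state $s$ to a distribution $\pi(\cdot|s)$ on actions. The set of deterministic policies is $\Pi$. Logarithms are natural unless a base is shown, and $\tilde O,\tilde\Theta$ hide logarithmic factors.

**Assumption 1.** $M$ is weakly communicating, and the agent knows a number $H\ge1$ with $sp(h^*)\le H$.

Here $sp(h)=\max_sh_s-\min_sh_s$. The optimal average reward $\rho^*\in[0,1]$ and the optimal bias function $h^*$ satisfy (Puterman, 1994)
$$\rho^*+h^*_s=\max_a\,(r_{s,a}+P_{s,a}^\top h^*).$$
We shift $h^*$ so that it lies in $[0,H]^S$.

**Definition 1 (Gap function).** $g^*_{s,a}=\rho^*+h^*_s-r_{s,a}-P_{s,a}^\top h^*$.

Then $g^*\in[0,H+1]^d$. We fix $\pi^*\in\Pi$ with $g^*_{s,\pi^*(s)}=0$ for all $s$.

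**Definition 2 (Count vector and shortfall).** The count vector $N\in\mathbb N^d$ of a set of steps records how many of them visit each pair $(s,a)$. The shortfall of these steps against a target $\rho$ is $\langle N,\rho\mathbf 1-r\rangle$.

**The reinforcement learning problem.** The $T$ steps are divided into blocks of $m$ steps, where $m$ divides $T$. Before each block the agent selects a policy, which is followed throughout the block. After the block it observes the count vector of the block and nothing else. The state is never reset. The regret is
$$\mathcal R(T)=T\rho^*-\sum_{t=1}^Tr_{s_t,a_t}.$$
The case $m=1$ is the usual problem. We write $\mathcal R^*_m(T)$ for the minimax expected regret over the MDPs satisfying Assumption 1.

## 3 Algorithm Description

### 3.1 Optimism over the Gap Function

Our starting point is a form of the concentration bounds for flat MDPs of Zhang and Ji (2019) that involves only counts.

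**Lemma 1 (Main Lemma).** Let $t_1\le t_2\le t_1+n$ be stopping times of the full process, including its unobserved part. Let $N$ be the count vector of the steps $t_1\le t<t_2$, and define
$$W(N)=\langle N,\rho^*\mathbf 1-r-g^*\rangle.$$
For any agent, conditionally on the past at time $t_1$:

(a) $|\mathbb EW(N)|\le H$ and $\mathbb EW(N)^2\le8H(n+H)$.

(b) For $\gamma\ge1$, with probability at least $1-3e^{-\gamma}$, we have $|W(N)|\le18\sqrt{nH\gamma}+40H\gamma$.

Thus every episode gives a linear constraint on $(\rho^*,g^*)$. Algorithm 1 acts optimistically under these constraints, in the spirit of the average Bellman error tests of Jiang et al. (2017) and Du et al. (2021). Its parameters are
$$\gamma=\log(3T/\delta),\qquad n_0=m\lceil T/(md)\rceil,\qquad\beta=18\sqrt{n_0H\gamma}+40H\gamma,$$
$$K_0=d\lceil\log_2(1+T^2)\rceil+d+1,\qquad B_0=\beta\big(1+\sqrt{4K_0+d}\big).$$

> **Algorithm 1. OGF: Optimism over the Gap Function**
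>
> For episodes $k=1,2,\dots$:
>
> 1. Choose $(\rho_k,g_k)$ to maximize $\rho$ over the pairs $(\rho,g)\in[0,1]\times[0,H+1]^d$ such that $\min_ag_{s,a}=0$ for all $s$, and $|\langle N_j,\rho\mathbf 1-r-g\rangle|\le\beta$ for all $j<k$. If there is no such pair, take $(0,\mathbf 0)$.
> 2. Choose $\pi_k\in\Pi$ that uses only pairs on which $g_k$ vanishes.
> 3. Follow $\pi_k$, block by block, until the episode has length $n_0$ or its shortfall against $\rho_k$ exceeds $B_0$. Let $N_k$ be its count vector.

### 3.2 Tighter Bound by Predicting the Visit Counts

OGF pays one factor $\sqrt d$ for exploration and another for the width of its confidence set. The second factor can be reduced to $\sqrt{\log|\Pi|}=\sqrt{S\log A}$. We use three ideas.

**Reaching a target.** A subroutine receives a target $\rho$ and tries to keep its shortfall below a budget $R$. A noisy binary search finds a good target.

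**Predicted features.** The subroutine runs multiplicative weights over $\Pi$ with least-squares loss estimates, as in adversarial linear bandits (Dani et al., 2007; Bubeck et al., 2012). Realized counts are unsuitable as features, since regressing the shortfall on them just returns $\rho\mathbf 1-r$. We use predicted counts instead.

In the *reference process*, the state at the start of the subroutine is uniform. The rows $P_{s,a}$ are drawn once, independently and uniformly from the simplex. We predict by conditioning this process on the observations. The prior is only a tool, and our guarantees hold for each fixed MDP. This use of online density estimation follows Foster et al. (2021).

**Pausing outliers.** Least squares can greatly amplify a prediction error. We therefore neither play nor update policies with outlying features, using a variant of the outlier removal of Dunagan and Vempala (2004). The optimal policy may be among those paused. This is harmless: a paused policy is charged zero loss, and zero shortfall is all that we aim for.

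For a sufficiently large absolute constant $C$, set
$$\Lambda=2d\log(1+T^2),\quad I=S^2A\log(1+T),\quad\alpha=\frac1{C\Lambda^2I},\quad K=\Big\lceil\frac\Lambda\alpha\Big\rceil,\quad n=m\Big\lceil\frac T{mK}\Big\rceil,$$
$$R=C\Big(\sqrt{\Lambda HTS\log A}+\Lambda KH+\frac{mH}\alpha\Big),\qquad\eta=\frac{64S\log A}R.$$
Let $J$ be the smallest odd integer that is at least $8\log((4\log T+1)/\delta)$.

> **Algorithm 2. PVC: Predict the Visit Counts**
>
> 1. Set $\ell\leftarrow0$ and $\epsilon\leftarrow1$.
> 2. While $\epsilon>16R/T$:
>    - Call Reach$(\ell+\epsilon/2,\ m\lceil8R/(m\epsilon)\rceil)$ a total of $J$ times.
>    - If a majority of the calls pass, set $\ell\leftarrow\ell+\epsilon/4$.
>    - Set $\epsilon\leftarrow3\epsilon/4$.
> 3. Call Reach$(\ell,T)$ repeatedly. The algorithm halts whenever time $T$ is reached.

A call Reach$(\rho,\tau)$ ignores all earlier data. It *fails* at the end of the first block at which its total shortfall against $\rho$ exceeds $R$. If it completes $\tau$ steps without failing, it *passes*.

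The call is divided into episodes. Let $N_k$ be the count vector of episode $k$, and let $\bar N_k=\sum_{j<k}N_j$. Episode $k$ ends after the first block at which one of the following holds:

- (E1) the call fails or passes;
- (E2) the episode has length $n$;
- (E3) the episode has visited some pair $(s,a)$ more than $\alpha\bar N_{k,s,a}$ times.

Let $\mathcal F_k$ consist of the policies and observations of the call before episode $k$. Let $\mathbb Q_k^\pi$ be the law of $N_k$ in the reference process, given $\mathcal F_k$, if episode $k$ uses $\pi$. It is well defined because the reference process gives positive probability to every sequence of transitions.

> **Algorithm 3. Reach$(\rho,\tau)$**
>
> Set $w_1(\pi)=1$ for all $\pi\in\Pi$. For $k=1,2,\dots$, until the call fails or passes:
>
> 1. Let $p_k$ be $w_k$ normalized to a distribution. Let $x_k(\pi)\in\mathbb R^d$ be the mean of $\mathbb Q_k^\pi$.
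> 2. Choose $U_k$ among the subsets $U\subseteq\Pi$ to maximize
> $$\Lambda\,p_k(U)-\log\det\Big(\mathrm{Id}+\sum_{\pi\in U}p_k(\pi)x_k(\pi)x_k(\pi)^\top\Big).$$
> 3. Put $q_k=p_k(\cdot\mid U_k)$, $\bar x_k=\mathbb E_{q_k}x_k$, $\Sigma_k=\mathrm{Id}+\mathbb E_{q_k}x_kx_k^\top$, and
> $$\Gamma_k(\pi,\pi')=1+(x_k(\pi)-\bar x_k)^\top\Sigma_k^{-1}x_k(\pi').$$
> 4. Draw $\pi_k\sim q_k$ and follow it for one episode. Put $y_k=\langle N_k,\rho\mathbf 1-r\rangle$.
> 5. For all $\pi\in\Pi$, set
> $$\hat y_k(\pi)=\frac{\mathbb I[\pi\in U_k]}{p_k(U_k)}\,\Gamma_k(\pi,\pi_k)\,y_k,\qquad w_{k+1}(\pi)=w_k(\pi)\big(1-\eta\hat y_k(\pi)+\eta^2\hat y_k(\pi)^2\big).$$

The quadratic factor in the last step is always positive. As in Catoni (2012), it lets us work with second moments alone.

## 4 Main Results

**Theorem 1 (Regret bound of PVC).** Under Assumption 1, for any $m$ and any initial state, with probability at least $1-\delta$ the regret of PVC satisfies
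$$\mathcal R(T)\le18RJ(4\log T+1)=\tilde O\big(S\sqrt{AHT}+HS^6A^5+mHS^4A^3\big).$$

The leading term does not depend on $m$. It is smaller by $\sqrt H$ than the bound of Bartlett and Tewari (2009), whose agent sees the whole trajectory.

**Theorem 2 (Regret bound of OGF).** Under the same conditions, with probability at least $1-\delta$ the regret of OGF satisfies
$$\mathcal R(T)=O\big(SA\sqrt{HT}\,\gamma^2+mSA\gamma\big),\qquad\gamma=\log(3T/\delta).$$

**Theorem 3 (Lower bound).** There is an absolute constant $c>0$ such that for all $S\ge3$, $A\ge2$, $H\ge1$, $m$ and $T$,
$$\mathcal R_m^*(T)\ge c\min\Big\{T,\ \sqrt{\mu SAHT}+\frac{mS}{\log(em)}\Big\}-2H,\qquad\text{where }\mu=\min\Big\{S,\frac m{\log^2(em)}\Big\}.$$
This holds even for MDPs that are irreducible under every policy.

**Corollary 1.** There is an absolute constant $C'$ such that the following hold for $m\ge S\ge3$.

(a) If $T\ge C'H(S^{10}A^9+m^2S^6A^5)$, then $\mathcal R^*_m(T)=\tilde\Theta(S\sqrt{AHT})$.

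(b) If $A=O(1)$ and $T\ge C'H$, then $\mathcal R^*_m(T)=\tilde\Theta(\min\{T,\ S\sqrt{HT}+mS\})$.

*Proof.* Apply Theorems 1 and 2 with $\delta=1/(2T)$, and use $\mathcal R(T)\le T$. In Theorem 3, $m\ge S\ge3$ gives $\mu\ge S/\log^2(eS)\ge2/3$. The term $2H$ is absorbed when $T\ge C'H$. ∎

These results concern statistical cost. Like EBF, both algorithms need $H$, and we do not have efficient implementations of them. Theorems 2 and 3 are proved in Appendices C and D.

## 5 Analysis of PVC (Proof of Theorem 1)

The theorem follows from a guarantee for a single call.

**Lemma 2.** Let $\rho\in[0,1]$, and let $\tau\le T$ be a positive multiple of $m$. From any starting state:

(a) If $0\le\rho^*-\rho\le16R/\tau$, then Reach$(\rho,\tau)$ passes with probability at least $3/4$.

(b) If $\rho-\rho^*\ge2R/\tau$, then it fails with probability at least $3/4$.

*Proof of Theorem 1.* For the analysis, we let the algorithm continue beyond time $T$. Suppose that $\rho^*\in[\ell,\ell+\epsilon]$ at the start of a round of the loop. The calls of this round have $8R/\epsilon\le\tau\le9R/\epsilon\le T$, because $m\le R$.

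If $\rho^*<\ell+\epsilon/4$, part (b) applies to each call. If $\rho^*>\ell+3\epsilon/4$, part (a) applies. Otherwise both possible new intervals contain $\rho^*$. By the Azuma–Hoeffding inequality, the new interval misses $\rho^*$ with probability at most $e^{-J/8}$. There are at most $4\log T$ rounds.

If no round errs, part (a) applies to each call in step 3. One passing call there exhausts the horizon, and $J$ failures in a row have probability at most $4^{-J}$.

So with probability at least $1-\delta$, at most $J(4\log T+1)$ calls cover the first $T$ steps, and each has $\rho^*-\rho\le16R/\tau$. The shortfall in any initial segment of a call is at most $R+m$. Its regret is therefore at most $16R+R+m\le18R$. ∎

Part (b) of Lemma 2 is short. Let $N$ be the count vector of the call. If the call passes, then
$$R\ge\langle N,\rho\mathbf 1-r\rangle=\tau(\rho-\rho^*)+\langle N,g^*\rangle+W(N)\ge2R+W(N).$$
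By Lemma 1(a), this has probability at most $8H(T+H)/R^2\le1/4$.

The rest of this section proves part (a). Put $\Delta=\rho^*-\rho$ and $\theta=g^*-\Delta\mathbf 1$, and let $|\theta|$ be the entrywise absolute value. Then $\|\theta\|_\infty\le2H$, and
$$y_k=\langle N_k,\theta\rangle+W(N_k),\qquad\langle x_k(\pi^*),\theta\rangle\le0.\tag{1}$$
The inequality holds *however inaccurate the prediction is*. Indeed, $x_k(\pi^*)$ is nonnegative and supported on pairs with zero gap.

### 5.1 Probability of the Bad Event

**Definition 3 (Bad event).** Let $\Phi=\sum_k\langle N_k,|\theta|\rangle$. The bad event is $B=\{\Phi>280R\}$. Episode $k$ is *regular* if it takes place and $\langle\bar N_k,|\theta|\rangle\le280R$.

Regularity of episode $k$ is determined by $\mathcal F_k$. Outside $B$, all episodes are regular.

**Lemma 3.** (a) The call has at most $2K$ episodes.

(b) $\mathbb E\Phi\le35R$, and hence $\mathbb P(B)\le1/8$.

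(c) In a regular episode, every count vector $N$ allowed by (E1)–(E3) satisfies $\langle N,|\theta|\rangle\le b$, where $b=281\alpha R$.

*Proof.* (a) One episode ends by (E1), and at most $K$ end by (E2). When a pair triggers (E3), its total count either leaves zero or grows by a factor of at least $1+\alpha$. So (E3) ends at most $d(1+2\log T/\alpha)\le d+\Lambda/(2\alpha)\le K-1$ episodes.

(b) We have $|\theta|\le\theta+2\Delta\mathbf 1$. By (1),
$$\Phi\le\sum_ky_k-W\Big(\sum_kN_k\Big)+2\Delta\tau.$$
Lemma 1(a) gives $\mathbb E\Phi\le(R+m)+H+32R\le35R$.

(c) Before the last block of the episode, its counts are at most $\alpha\bar N_k$. The last block contributes at most $2mH\le\alpha R$. ∎

### 5.2 Regret when the Good Event Occurs

We need two lemmas, both proved in Appendix B. The first describes the estimator.

**Lemma 4.** In every episode, $p_k(U_k)\ge1/2$. Moreover:

(a) $\mathbb E_{\pi\sim q_k}\Gamma_k(\pi,\pi')=1$ for every $\pi'$.

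(b) For $\pi\in U_k$, we have $\max_{\pi'\in U_k}|\Gamma_k(\pi,\pi')|\le2\Lambda$ and $\mathbb E_{\pi'\sim q_k}\Gamma_k(\pi,\pi')^2\le4\Lambda$.

(c) For $\pi\in U_k$, we have $\mathbb E_{\pi'\sim q_k}\big[\Gamma_k(\pi,\pi')\langle x_k(\pi'),\theta\rangle\big]\le\langle x_k(\pi),\theta\rangle+3\Lambda H$.

The second bounds the prediction errors $e_k=\mathbb E[y_k\mid\mathcal F_k,\pi_k]-\langle x_k(\pi_k),\theta\rangle$. We write $\sum'$ for a sum over the regular episodes.

**Lemma 5.** $\mathbb E\sum'|e_k|\le2KH+2\sqrt{35bRI}+bI$.

By Lemma 4(a), $\mathbb E_{\pi\sim p_k}\hat y_k(\pi)=y_k$. So in episode $k$ the logarithm of the total weight increases by at most $-\eta y_k+\eta^2\mathbb E_{\pi\sim p_k}\hat y_k(\pi)^2$. It starts at $S\log A$.

For real $u$ we have $(1-u+u^2)(1+u+u^2)\ge1$, and hence $\log(1-u+u^2)\ge-u-u^2$. This bounds the final weight of $\pi^*$ from below. Comparing it with the total weight gives
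$$\sum_ky_k\le\frac{S\log A}\eta+\sum_k\hat y_k(\pi^*)+\eta\sum_k\Big(\hat y_k(\pi^*)^2+\mathbb E_{\pi\sim p_k}\hat y_k(\pi)^2\Big).$$
Put $\bar y_k=\mathbb E[\hat y_k(\pi^*)\mid\mathcal F_k]$. Outside $B$, it follows that $\sum_ky_k\le Z$, where
$$Z=\frac R{64}+\underbrace{\eta{\sum}'\Big(\hat y_k(\pi^*)^2+\mathbb E_{\pi\sim p_k}\hat y_k(\pi)^2\Big)}_{①}+\underbrace{\Big|{\sum}'\big(\hat y_k(\pi^*)-\bar y_k\big)\Big|}_{②}+\underbrace{{\sum}'\max\{\bar y_k,0\}}_{③}.$$
We bound the expectation of each term. The constants hidden in $O(\cdot)$ below do not depend on $C$.

**Term ①.** In a regular episode, (1) and Lemmas 1(a) and 3(c) give
$$\mathbb E[y_k^2\mid\mathcal F_k,\pi_k]\le v:=2b^2+16H(n+H).$$
By Lemma 4, $\mathbb E[\hat y_k(\pi)^2\mid\mathcal F_k]\le16\Lambda v$ for every $\pi\in\Pi$. Let $\mathcal V=32\Lambda Kv$, so that $\mathbb E\,①\le2\eta\mathcal V$. Since $Kn\le T+Km$,
$$\mathcal V\,S\log A\le64\Lambda Kb^2\,S\log A+512\Lambda H(T+Km+KH)\,S\log A.$$
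Note that $1\le S\log A\le I\le1/\alpha\le K\le2\Lambda/\alpha$. The first summand is therefore $O(\alpha\Lambda^2IR^2)=O(R^2/C)$. Each of the three parts of the second summand is $O(R^2/C^2)$, by the definition of $R$. Hence $\mathcal V\,S\log A=O(R^2/C)$, and $\mathbb E\,①=O(R/C)$.

**Term ②.** This is the absolute value of a sum of martingale differences with total variance at most $\mathcal V$. So $\mathbb E\,②\le\sqrt{\mathcal V}=O(R/\sqrt C)$.

**Term ③.** If $\pi^*\notin U_k$, then $\bar y_k=0$. Otherwise
$$p_k(U_k)\,\bar y_k=\mathbb E\big[\Gamma_k(\pi^*,\pi_k)\big(\langle x_k(\pi_k),\theta\rangle+e_k\big)\mid\mathcal F_k\big].$$
By Lemma 4 and the inequality in (1), we get $\bar y_k\le6\Lambda H+4\Lambda\,\mathbb E[|e_k|\mid\mathcal F_k]$. Lemma 5 now gives
$$\mathbb E\,③\le20\Lambda KH+8\sqrt{35\Lambda^2bIR}+4\Lambda bI=O(R/\sqrt C),$$
because $\Lambda^2bI=281R/C$ and $\Lambda KH\le R/C$.

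For large $C$ we conclude that $\mathbb EZ\le R/8$. A failing call has $\sum_ky_k>R$. Since $Z\ge0$, failure has probability at most $\mathbb P(B)+\mathbb P(Z>R)\le1/4$. This proves Lemma 2(a). ∎

## 6 Conclusion

Once blocks contain at least $S$ steps, erasing the order within them raises the minimax regret for large $T$ from $\tilde\Theta(\sqrt{SAHT})$ to $\tilde\Theta(S\sqrt{AHT})$. Longer blocks cost nothing more in the leading term. For $1<m<S$, Theorem 3 shows a loss of at least $\sqrt m$ up to logarithmic factors, and we do not know whether this is tight. We also leave open whether the optimal rate can be reached in polynomial time.

# Appendices

**Organization.** Appendix A collects three standard facts. Appendix B proves Lemmas 1, 4 and 5. Appendices C and D prove Theorems 2 and 3.

## A Some Basic Lemmas

**Lemma 6 (Freedman's inequality).** Let $D_t$ be martingale differences with $|D_t|\le u$ and conditional variances $\sigma_t^2$, summed up to a bounded stopping time. For $0<\lambda\le1/u$, with probability at least $1-e^{-\gamma}$,
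$$\sum D_t\le\lambda\sum\sigma_t^2+\gamma/\lambda.$$

*Proof.* Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp(\lambda\sum D_t-\lambda^2\sum\sigma_t^2)$ is a supermartingale. Apply Markov's inequality. ∎

**Lemma 7.** Let $P,Q$ be distributions on a finite set, and let $D=\mathrm{KL}(P\|Q)$. If $|f|\le F\le b$ on this set, then
$$|\mathbb E_Pf-\mathbb E_Qf|\le2\sqrt{bD\,\mathbb E_PF}+bD.$$

*Proof.* Pointwise, $|P-Q|\le2\sqrt P\,|\sqrt P-\sqrt Q|+(\sqrt P-\sqrt Q)^2$. Multiply by $|f|$ and sum. Then use Cauchy–Schwarz, $f^2\le bF$ and $\sum(\sqrt P-\sqrt Q)^2\le D$. ∎

**Lemma 8 (Laplace mixture).** Consider a sequence of $l$ symbols from $\{1,\dots,S\}$. Its probability under any i.i.d. law is at most $(l+1)^{S-1}$ times its probability under the uniform mixture of all i.i.d. laws.

*Proof.* Let $M$ be the number of distinct rearrangements of the sequence. The first probability is at most $1/M$. The second equals $1/\big(M\binom{l+S-1}{S-1}\big)$, and the binomial coefficient is at most $(l+1)^{S-1}$. ∎

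## B Missing Proofs in the Analysis of Theorem 1

### B.1 Proof of Lemma 1

Write $h=h^*$, $P_t=P_{s_t,a_t}$ and $W=W(N)$, and let $h^2$ be the entrywise square. All sums run over $t_1\le t<t_2$. Define
$$\xi_t=P_t^\top h-h_{s_{t+1}},\qquad\zeta_t=P_t^\top h^2-h^2_{s_{t+1}},\qquad V_t=P_t^\top h^2-(P_t^\top h)^2.$$
The $\xi_t$ are martingale differences bounded by $H$, with conditional variances $V_t$. The $\zeta_t$ are martingale differences bounded by $H^2$, with conditional variances at most $4H^2V_t$.

By Definition 1, $\rho^*-r_{s,a}-g^*_{s,a}=P_{s,a}^\top h-h_s$. Therefore
$$W=\sum\xi_t+h_{s_{t_2}}-h_{s_{t_1}}.$$
Put $G=\langle N,\mathbf 1+g^*\rangle$. The definition of $W$ gives $G\le2n-W$.

Since $h_s-P_{s,a}^\top h\le1+g^*_{s,a}$, we have $h_s^2-(P_{s,a}^\top h)^2\le2H(1+g^*_{s,a})$. Telescoping gives
$$\sum V_t\le\sum\zeta_t+H^2+2HG.\tag{2}$$

(a) Optional stopping gives $|\mathbb EW|\le H$. By (2), $\mathbb E(\sum\xi_t)^2\le H^2+2H(2n+H)$. Hence
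$$\mathbb EW^2\le2(4Hn+3H^2)+2H^2=8H(n+H).$$

(b) Apply Lemma 6 to $\zeta_t$ with $\lambda=1/(8H^2)$. Together with (2), this yields $\sum V_t\le18H^2\gamma+4HG$.

Let $\omega=\min\{1/2,\sqrt{5H\gamma/n}\}$, and apply Lemma 6 to $\xi_t$ and to $-\xi_t$ with $\lambda=\omega/(4H)$. With probability at least $1-3e^{-\gamma}$ all three bounds hold, and then
$$|W|\le\omega G+10H\gamma/\omega\le2\omega n+|W|/2+10H\gamma/\omega.$$
Thus $|W|\le4\omega n+20H\gamma/\omega\le18\sqrt{nH\gamma}+40H\gamma$. ∎

### B.2 Proof of Lemma 4

We drop the index $k$ and write $\|u\|_M^2=u^\top Mu$. Since $\|x(\pi)\|_2\le T$, the log-determinant in step 2 lies in $[0,\Lambda/2]$ for every subset. Comparing the maximizer $U$ with $\Pi$ gives $\Lambda p(U)\ge\Lambda/2$.

Let $M=\mathrm{Id}+\sum_{\pi\in U}p(\pi)x(\pi)x(\pi)^\top$. Removing one $\pi$ from $U$ changes the objective by
$$-\Lambda p(\pi)-\log\big(1-p(\pi)\|x(\pi)\|^2_{M^{-1}}\big)\ge p(\pi)\big(\|x(\pi)\|^2_{M^{-1}}-\Lambda\big).$$
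This change cannot be positive. Also $p(\pi)>0$ and $\Sigma\succeq M$. Hence $\|x(\pi)\|^2_{\Sigma^{-1}}\le\Lambda$ on $U$.

Next, $\bar x\bar x^\top\preceq\Sigma$ gives $\|\bar x\|_{\Sigma^{-1}}\le1$. So for $\pi\in U$ the vector $u=x(\pi)-\bar x$ has $\|u\|_{\Sigma^{-1}}\le\sqrt\Lambda+1$. Note that $\Lambda\ge d\ge4$.

Part (a) follows from the definition of $\bar x$.

For (b), Cauchy–Schwarz gives $|\Gamma(\pi,\pi')|\le1+(\sqrt\Lambda+1)\sqrt\Lambda\le2\Lambda$. Since $\mathbb E_qxx^\top\preceq\Sigma$, we also have
$$\big(\mathbb E_{\pi'\sim q}\Gamma(\pi,\pi')^2\big)^{1/2}\le1+\|u\|_{\Sigma^{-1}}\le2\sqrt\Lambda.$$

For (c), the expectation equals
$$\langle\bar x,\theta\rangle+u^\top\Sigma^{-1}(\Sigma-\mathrm{Id})\theta=\langle x(\pi),\theta\rangle-u^\top\Sigma^{-1}\theta.$$
Finally, $|u^\top\Sigma^{-1}\theta|\le(\sqrt\Lambda+1)\cdot2H\sqrt d\le3\Lambda H$. ∎

### B.3 Proof of Lemma 5

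Let $\mathbb P_k^\pi$ be the true law of $N_k$ given $\mathcal F_k$ and $\pi_k=\pi$. Put $D_k=\mathrm{KL}(\mathbb P_k^{\pi_k}\|\mathbb Q_k^{\pi_k})$.

Compare the probabilities of a complete *ordered* history of the call under the true process and under the reference process. The factors for the agent's choices are the same in both. The starting state contributes a ratio of $S$. By Lemma 8, each of the $SA$ rows contributes at most $(T+1)^{S-1}$. So the ratio is at most
$$S(T+1)^{SA(S-1)}\le e^I.$$
This bound is preserved when we sum over the ordered histories consistent with what the agent sees. The two laws of the observed history therefore have KL divergence at most $I$. The chain rule over episodes and the data processing inequality give $\mathbb E\sum_kD_k\le I$.

Let $F_k=\mathbb E[\langle N_k,|\theta|\rangle\mid\mathcal F_k,\pi_k]$. In a regular episode, Lemma 3(c) applies on the supports of both laws. By (1) and Lemmas 1(a) and 7,
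$$|e_k|\le H+2\sqrt{bD_kF_k}+bD_k.$$
Sum over the at most $2K$ regular episodes and take expectations. The claim follows from Cauchy–Schwarz and $\mathbb E\sum_kF_k=\mathbb E\Phi\le35R$. ∎

## C Proof of Theorem 2

Since $\mathcal R(T)\le T$, we may assume $T\ge md$ and $T\ge dH\gamma$. Then $n_0\le2T/d$ and $\beta=O(\sqrt{HT\gamma/d})$.

By Lemma 1(b) and a union bound, with probability at least $1-\delta$ every episode has $|W(N_k)|\le\beta$. On this event $(\rho^*,g^*)$ is always feasible, so $\rho_k\ge\rho^*$.

We count the episodes by the determinant argument for linear bandits (Abbasi-Yadkori et al., 2011). Define
$$u_k=(\rho_k-\rho^*)\mathbf 1-(g_k-g^*),\qquad M_k=\mathrm{Id}+\sum_{j<k}N_jN_j^\top.$$
We have $\|u_k\|_\infty\le H+2\le\beta$, and $|\langle N_j,u_k\rangle|\le2\beta$ for $j<k$. So for $k\le K_0$,
$$\|u_k\|_{M_k}\le\beta\sqrt{d+4K_0}=B_0-\beta.$$

Suppose the shortfall of such an episode exceeds $B_0$. Since $\langle N_k,g_k\rangle=0$,
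$$\langle N_k,u_k\rangle=\langle N_k,\rho_k\mathbf 1-r\rangle-W(N_k)>B_0-\beta.$$
Then $\|N_k\|_{M_k^{-1}}>1$, and so $\det M_{k+1}>2\det M_k$. The determinant never exceeds $(1+T^2)^d$, so this happens at most $d\log_2(1+T^2)$ times.

At most $d$ episodes reach length $n_0$. By the choice of $K_0$, time runs out within the first $K_0$ episodes. Therefore
$$\mathcal R(T)\le\sum_k\langle N_k,\rho_k\mathbf 1-r\rangle\le K_0(B_0+m)=O\big((d\gamma)^{3/2}\beta+md\gamma\big),$$
which is the stated bound. ∎

## D Proof of Theorem 3

The construction combines the two-level MDP of Jaksch et al. (2010) with the multitask bandit (Audibert et al., 2014; Cohen et al., 2017). A count vector says more than a sum of rewards, so the information bound needs a different argument. We add a decoy state whose visits hide the informative ones, much like the privacy blanket of Balle et al. (2019).

### D.1 The Hard Instances

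Let $S'=S-2$, $p=1/(100H)$ and $0<\varepsilon\le p$. The states are $\star,0,1,\dots,S'$, and $s_1=\star$. The reward is $1$ at $\star$ and $0$ elsewhere. Let $\nu$ give mass $1/2$ to the decoy state $0$, and mass $1/(2S')$ to each of $1,\dots,S'$.

For $z\in\{0,1,\dots,A\}^{S'}$, the MDP $M_z$ moves to $\star$ with probability

- $1-1/H$ from $\star$;
- $p$ from $0$;
- $p+\varepsilon\,\mathbb I[a=z_i]$ from $i\ge1$ under action $a\in\{1,\dots,A\}$.

Otherwise the next state is drawn from $\nu$. Every policy induces an irreducible chain.

Suppose all $z_i\ge1$, and put $\lambda=1/(p+\varepsilon/2+1/H)$. The optimality equation is solved by
$$\rho^*=(p+\varepsilon/2)\lambda,\qquad h_\star=\lambda,\qquad h_0=-\varepsilon\lambda/2,\qquad h_i=\varepsilon\lambda/2\quad(i\ge1).$$
The span is $\lambda(1+\varepsilon/2)\le H$. Each pair $(i,a)$ with $i\ge1$ and $a\ne z_i$ has gap $\varepsilon\lambda\ge\varepsilon H/2$.

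Draw $z$ uniformly from $\{1,\dots,A\}^{S'}$, and let $\pi_t$ be the policy in force at step $t$. For $T'\le T$ define
$$\mathrm{err}(T')=\frac1{S'T'}\sum_{i=1}^{S'}\sum_{t\le T'}\mathbb E[1-\pi_t(z_i|i)].$$
Given the past and the event $s_t\ne\star$, the state $s_t$ has law $\nu$. By induction, $\mathbb P(s_t=\star)\le(1-1/H)^{t-1}+1/50$. So the expected number of steps with a positive gap is at least $\frac12\big(T'\,\mathrm{err}(T')-T'/50-H\big)$.

By Lemma 1(a), the expected regret is at least the expected sum of the gaps minus $H$. Hence
$$\mathbb E\mathcal R(T)\ge\frac{\varepsilon HT'}4\Big(\mathrm{err}(T')-\frac1{50}\Big)-2H.\tag{3}$$

### D.2 The Information in One Block

Fix $i\ge1$, an action $a$, and $z$ with $z_i=a$. Let $z'$ agree with $z$ except that $z'_i=0$. Call step $t$ *blurred* if $s_t=0$ or $(s_t,a_t)=(i,a)$. The *enriched report* of a block has two parts.

1. The ordered list of its steps, with each blurred step replaced by a blank, together with the bits $\mathbb I[s_{t+1}=\star]$.
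2. The number of visits to $(i,a)$.

The count vector can be generated from this report in the same way under $M_z$ and $M_{z'}$. One only has to draw the actions at state $0$ independently from $\pi(\cdot|0)$. The law of a report depends on the past only through the policy and on whether the block starts at $\star$. The latter is recorded in the preceding report.

Put $\mu'=\min\{S',m/\log^2(em)\}$, so that $\mu'\ge\mu/3$.

**Lemma 9.** For a block played with policy $\pi$, the conditional laws $\mathbb P_z$ and $\mathbb P_{z'}$ of the enriched report satisfy
$$\mathrm{KL}(\mathbb P_z\|\mathbb P_{z'})\le\frac{32\,m\,\pi(a|i)\,\varepsilon^2}{pS'\mu'}.$$

*Proof.* Let $w=\pi(a|i)$. The laws agree if $w=0$, so assume $w>0$. A blurred step is a visit to $(i,a)$ with probability $\kappa=w/(S'+w)$. Its bit has mean $p'=p+\kappa\varepsilon$ under $M_z$, and mean $p$ under $M_{z'}$.

We use the bound $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ for Bernoulli laws. By the chain rule, part 1 of the report contributes at most $2m\kappa^2\varepsilon^2/p$.

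Now condition on part 1. Suppose it has $L\ge1$ blanks, with bits $c_1,\dots,c_L$. Let $X_j$ indicate that the $j$-th blank is $(i,a)$. In both MDPs the $X_j$ are conditionally independent. Under $M_{z'}$ they have mean $\kappa$. Under $M_z$, Bayes' rule gives them means $\kappa+\phi_j$, where
$$\phi_j=\kappa(1-\kappa)\,\varepsilon\,\frac{c_j-p'}{p'(1-p')}.$$

Part 2 is a function of the sequence $(X_{\sigma(1)},\dots,X_{\sigma(L)})$, where $\sigma$ is an independent uniform permutation. Apply the chain rule to this sequence. By convexity, we may also condition its $j$-th term on $\sigma(1),\dots,\sigma(j-1)$. The conditional mean under $M_z$ is then $\kappa$ plus the average of $\phi$ over the unused indices.

These indices form a uniform subset of size $l=L-j+1$. The average over such a subset has second moment at most $(\frac1L\sum\phi_j)^2+\frac1{lL}\sum\phi_j^2$. Summing over $l$, the conditional divergence of part 2 is at most
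$$\frac1{\kappa(1-\kappa)}\Big[\frac1L\Big(\sum_{j\le L}\phi_j\Big)^2+\frac{\log(em)}L\sum_{j\le L}\phi_j^2\Big].\tag{4}$$

It remains to average (4) under $M_z$. The $\phi_j$ are the first $L$ terms of an i.i.d. sequence with mean zero and variance $v\le2\kappa^2(1-\kappa)^2\varepsilon^2/p$. Since $L$ depends on this sequence, we take a maximum over each range $2^u\le L<2^{u+1}$.

By Doob's inequality, the maximum of $\frac1L(\sum_{j\le L}\phi_j)^2$ over one range has expectation at most $8v$. The maximum of $\frac1L\sum_{j\le L}\phi_j^2$ has expectation at most $2v$. There are at most $1+\log_2m\le\frac32\log(em)$ ranges. So (4) has expectation at most $30\kappa\varepsilon^2\log^2(em)/p$.

Add the two parts, and use $\kappa\le w/S'\le1/S'$. ∎

### D.3 The Term $\sqrt{\mu SAHT}$

Take $\varepsilon=\min\{p,\sqrt{pS'A\mu'/(864T)}\}$. Let $E_{i,a}$ be the event that $\sum_{t\le T}\pi_t(a|i)>3T/(2A)$.

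Stop the interaction when the agent selects a policy whose block would take this sum above the threshold, before that block is played. The stopped history determines $E_{i,a}$. By Lemma 9 and the chain rule, its laws under $M_z$ and $M_{z'}$ have divergence at most
$$\frac{3T}{2A}\cdot\frac{32\varepsilon^2}{pS'\mu'}\le\frac1{18}.$$
Pinsker's inequality gives $\mathbb P_z(E_{i,a})\le\mathbb P_{z'}(E_{i,a})+1/6$.

The MDP $M_{z'}$ does not depend on $a$, and at most $2A/3$ of the events $E_{i,1},\dots,E_{i,A}$ can hold together. Averaging over $z$ gives $\mathbb P(E_{i,z_i})\le5/6$.

Outside $E_{i,z_i}$ we have $\sum_t\pi_t(z_i|i)\le3T/4$. Thus $\mathrm{err}(T)\ge1/24$, and (3) yields
$$\mathbb E\mathcal R(T)\ge\frac{\varepsilon HT}{200}-2H\ge c_1\min\{T,\sqrt{\mu SAHT}\}-2H\tag{5}$$
for an absolute constant $c_1>0$.

### D.4 The Term $mS/\log(em)$

Take $\varepsilon=p$. A block played with policy $\pi$ can be generated as follows. Draw in advance $m$ independent pairs with $s\sim\nu$ and $a\sim\pi(\cdot|s)$, to be used at the successive steps outside $\star$. Also draw $m$ actions from $\pi(\cdot|\star)$, to be used at the successive visits to $\star$.

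Given the observed past and $\pi$, these lists are independent of $z$. The count vector is determined by the lists and the number of visits to $\star$, which takes at most $m+1$ values. So each block adds at most $\log(m+1)$ to the mutual information between $z$ and the observed history.

Let $\pi$ be the policy selected after $j$ blocks. Since the $z_i$ are independent, their mutual informations with $\pi$ sum to at most $j\log(m+1)$. Pinsker's and Jensen's inequalities give
$$\frac1{S'}\sum_i\mathbb E\,\pi(z_i|i)\le\frac1A+\sqrt{\frac{j\log(m+1)}{2S'}}.$$
The right side is at most $3/4$ when $j\le S'/(8\log(m+1))$. Therefore $\mathrm{err}(T')\ge1/4$ for
$$T'=\min\Big\{T,\ m\Big\lceil\frac{S'}{8\log(m+1)}\Big\rceil\Big\}.$$
By (3),
$$\mathbb E\mathcal R(T)\ge\frac{T'}{2000}-2H\ge c_2\min\Big\{T,\frac{mS}{\log(em)}\Big\}-2H\tag{6}$$
for an absolute constant $c_2>0$.

Both (5) and (6) hold for every agent, so both are lower bounds on $\mathcal R_m^*(T)$. Averaging them proves Theorem 3. ∎
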